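\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\it Proof: }}
{\hfill\rule{2mm}{2mm}\par\medskip}
\begin{document}
\begin{center}
{\Large\bf Dead Time and the Bernoulli Structure\\ \medskip
of Neuronal Spike Counts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when the number of spikes of a refractory renewal neuron in a time
window is distributed as a sum of independent Bernoulli variables. A sufficient
condition is proved that is valid for all windows and does not require total
positivity. It covers the Poisson counter with constant dead time. It also
covers diffusion models with an elastic threshold, provided that the second
eigenvalue above the reset does not exceed the bottom of the spectrum below it.
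For gamma intervals of shape $q\ne1$ plus a constant dead time, the property
holds for all windows if and only if $q\ge2$. Sufficient parameter ranges are
given for the Wiener, Ornstein-Uhlenbeck and Feller models.
\end{abstract}

\section{Introduction}

Refractory neurons and particle counters have long been studied by the same
renewal methods \cite{Feller}. The simplest device receives Poisson pulses of
rate $\lambda$ and is blocked for a time $\tau$ after each registration. If it
is initially free, the number $N(T)$ of its output pulses in $(0,T]$ satisfies
\begin{equation}\label{counter}
P\{N(T)\ge n\}=\int_0^{[T-(n-1)\tau]_+}
\frac{\lambda^nt^{n-1}}{(n-1)!}\,e^{-\lambda t}\,dt\qquad(n\ge1).
\end{equation}
Buonocore, Esposito, Giorno and Valerio \cite{BEGV} recall this distribution and
point out how little is known quantitatively about the influence of dead time on
the output. They then model the membrane potential by a diffusion and
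refractoriness by an elastic threshold, and they calculate the moments of the
refractoriness period. The output distribution of that model is not examined.

We put one question to both models. Call a random variable a {\it Bernoulli sum}
if its generating function is
\begin{equation}\label{bern}
\prod_n(1-p_n+p_nz),\qquad 0\le p_n\le1,\quad\sum_np_n<\infty .
\end{equation}
Is the spike count a Bernoulli sum in every window? If so, the refractory neuron
counts like a set of independent units that fire at most once each. Its count
then obeys normal approximation and tail bounds with absolute constants, for
short windows as well as long ones.

The property (\ref{bern}) is much stronger than the classical bound
${\rm Var}\,N\le EN$ for intervals with increasing hazard rate \cite{BP}. It is
known for stationary trains whose intervals are sums of two exponential
variables, since these trains are determinantal \cite{Macchi,Sosh,HKPV}. Sums of
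any number of exponential variables and a constant have totally positive
densities, and so lie within the scope of classical oscillation theory
\cite{Karlin}. Lattice counterparts of that case are found in \cite{FT,BL}.
However, a totally positive density has an entire reciprocal Laplace transform.
This generally fails for a diffusion that can move below its reset, and it fails
for gamma laws of non-integer shape. The closest result known to us outside
total positivity is Wiman's theorem, that the Mittag-Leffler function
$\sum z^n/\Gamma(nq+1)$ has only real zeros when $q\ge2$, together with its
two-parameter extensions \cite{Wiman,OP,PS}.

In Section 2 we show that total positivity can be replaced by the presence of
two sufficiently slow exponential stages. Wiman's theorem is the short-window
limit of one special case. We then treat elastic thresholds, and show that
elasticity can create the Bernoulli property where it was absent. Section 3
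makes the condition explicit for the three models of \cite{BEGV}.

\section{Structure of the Output Distribution}

Consider a renewal spike train whose interval law $F$ has Laplace transform
$1/\Phi$, where
\begin{equation}\label{Phi}
\Phi(s)=e^{\tau s}\,\Psi(s)\prod_{j\ge1}\Bigl(1+\frac s{c_j}\Bigr),\qquad
\Psi(s)=1+\eta s+\int_{(0,\infty)}\frac{s}{s+b}\,m(db).
\end{equation}
Here $\tau,\eta\ge0$, $0<c_1\le c_2\le\dots\le\infty$, $c_1<\infty$,
$\sum1/c_j<\infty$, and $m$ is a positive measure with
$\int m(db)/(1+b)<\infty$. An interval thus consists of a constant dead time,
exponential stages of rates $c_j$, and a mixture of exponential variables with
transform $1/\Psi$. These laws belong to the weakly bell-shaped class of
\cite{KS}.

Let $N(T)$ be the number of spikes in $(0,T]$. The train has {\it age} $r\ge0$
if its last spike up to time $0$ occurred at $-r$. The first spike then comes
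after time $t$ with probability $\overline F(r+t)/\overline F(r)$, where
$\overline F=1-F$. We allow the age to be random, with any distribution. This
includes the stationary train, and every later window of a train that starts
with a spike.

We denote by $\mathcal L$ the class of functions $Ce^{az}\prod(1+z/w_n)$ with
$C>0$, $a\ge0$, $w_n>0$ and $\sum1/w_n<\infty$. Two facts will be used.
\begin{description}
\item{\it (L1)} A coefficientwise limit of functions in $\mathcal L$ belongs to
$\mathcal L$ if its constant term is positive (Laguerre and P\'olya; see
\cite[Ch.~VIII]{Levin}).
\item{\it (L2)} No $H\in\mathcal L$ satisfies $H(-w)\sim Aw^{-j}$ as
$w\to+\infty$, with $A\ne0$ and $j>0$. Indeed, $H$ would have finitely many
zeros, and would be a polynomial times $e^{az}$.
\end{description}

\begin{theorem}\label{main}
In (\ref{Phi}), let $\tau>0$ or $c_2<\infty$, and assume that
\begin{equation}\label{cond}
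m\bigl((0,c_2)\bigr)=0 .
\end{equation}
Then $N(T)$ is a Bernoulli sum for every $T>0$ and every age distribution.
\end{theorem}

\begin{proof}
For negative $z$, the generating function obeys a negative feedback equation in
$T$. We show that its zeros in $T$ are simple, and deduce that its zeros in $z$
are real. Following a single sign change around a feedback loop is an idea from
the theory of cyclic delay systems \cite{MPS}. Here $m$ attaches side branches
to the loop, and these are controlled by the amplitude estimate of Step 3.

In Steps 1--5 we assume that $\tau>0$, that $\eta>0$, that exactly $J$ rates
$c_j$ are finite, with $3\le J<\infty$, and that $m=\sum m_i\delta_{b_i}$ is a
finite sum. By (\ref{cond}), $b_i\ge c_2$.

\medskip\noindent{\it Step 1. The feedback system.}
Let $G(t,z)=Ez^{N(t)}$ for age zero, with $G=1$ for $t<0$. If $F_n$ is the
$n$-fold convolution of $F$, then
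\begin{equation}\label{G}
G(t,z)=1+(z-1)\sum_{n\ge1}z^{n-1}F_n(t),
\end{equation}
where $F_n\in C^1$, and $F_n(t)>0$ exactly when $t>n\tau$. Fix $z=-w<0$. Define
the {\it input} by $I(t)=1$ for $t<0$ and $I(t)=-wG(t,-w)$ for $t\ge0$. If $f$
is the density of $F$, the renewal equation reads $G=f*I$ on the whole line.
By (\ref{Phi}) it is realized by the system
\begin{equation}\label{sys}
\begin{aligned}
&u_2(t)=I(t-\tau),\qquad u_j'=c_j(u_{j-1}-u_j)\quad(3\le j\le J),\\
&\eta u'=u_J-u-\sum_im_i(u-v_i),\qquad v_i'=b_i(u-v_i),
\end{aligned}
\end{equation}
followed by $G''+(c_1+c_2)G'+c_1c_2G=c_1c_2u$. All of $u_j,u,v_i,G$ equal $1$
for $t<\tau$. Setting $Y=e^{c_2t}G$ and $\delta=c_2-c_1\ge0$, one has
\begin{equation}\label{Y}
Y''-\delta Y'=c_1c_2\,e^{c_2t}u .
\end{equation}

We say that the {\it state is positive} at $t$ if $I\ge0$ on $(t-\tau,t)$,
$u_j(t)>0$ for $3\le j\le J$, $u(t)\ge0$, and all $v_i(t)\ge0$. A negative
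state is defined by reversing these inequalities. All off-diagonal coefficients
in (\ref{sys}) are nonnegative. Hence $u=\ell*I$ with a kernel $\ell\ge0$
carried by $[0,\infty)$. Moreover, for any input and for either sign:
\begin{description}
\item{\it (P)} If the state is positive at $t_0$ and $I\ge0$ on $[t_0,t_1)$,
then the state is positive and $u>0$ throughout $(t_0,t_1]$.
\end{description}

\noindent{\it Step 2. The state is reversed at a record maximum.}
Suppose that at some $C\ge0$ the state is positive, $Y(C)\ge0$ and $Y'(C)>0$.
Suppose also that $Y'$ has a first zero $B>C$, and that $Y\le Y(B)$ on
$(-\infty,B]$. We claim that the state is negative at $B$.

On $(C,B]$ one has $Y>0$, hence $I<0$. Within this interval, $u_2$ is therefore
nonnegative before $t_2=C+\tau$ and strictly negative after it. Suppose that
$u_{j-1}$ has such a pattern, with switching time $t_{j-1}$. Then $e^{c_jt}u_j$
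is positive and nondecreasing before $t_{j-1}$, and strictly decreasing after
it. Thus $u_j$ has the same pattern, with some $t_j\ge t_{j-1}$. If $t_J\ge B$,
the second line of (\ref{sys}) gives $u\ge0$ on $[C,B]$. By (\ref{Y}),
$e^{-\delta t}Y'$ is then nondecreasing, which contradicts $Y'(B)=0$. Hence
\begin{equation}\label{gap}
C+\tau=t_2\le\dots\le t_J<B .
\end{equation}
It follows that $I<0$ on $(B-\tau,B)$ and that every $u_j(B)<0$. Next,
$Y''(B)\le0$ gives $u(B)\le0$.

It remains to treat $v_i(B)=b_i\int_{-\infty}^Be^{-b_i(B-t)}u(t)\,dt$. Put
$\epsilon=b_i-c_2\ge0$. By (\ref{Y}) and two integrations by parts, $v_i(B)$ is
a positive multiple of
$$
\int_{-\infty}^Be^{-\epsilon(B-t)}(Y''-\delta Y')\,dt
=-(\epsilon+\delta)\Bigl[Y(B)-\epsilon\int_{-\infty}^B
e^{-\epsilon(B-t)}Y(t)\,dt\Bigr].
$$
The terms at $-\infty$ vanish because $Y=e^{c_2t}$ there. The bracket is
nonnegative by the record assumption, and the claim follows.

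\medskip\noindent{\it Step 3. The amplitude cannot decrease.}
Suppose that the state is negative at $B>0$, with $Y(B)>0$ and $Y'(B)=0$. As
long as $Y\ge0$ after $B$, property (P) gives $u<0$. Then (\ref{Y}) gives $Y'<0$
and $Y''<0$. Thus $Y$ has a first zero $C'>B$, at which $Y'(C')<0$ and the state
is negative. We claim that if $Y'$ has a next zero $B'>C'$, then
\begin{equation}\label{amp}
-Y(B')\ge Y(B).
\end{equation}

Split the input at time $B$. By (P), the part before $B$ makes a strictly
negative contribution to $u$ on $(B,\infty)$. Write
$Y_B=Y{\bf1}_{[B,\infty)}$ and
$\widetilde\ell(r)=wc_1c_2e^{c_2r}\ell(r)\ge0$. Since $Y'<0$ on $(B,B')$,
equation (\ref{Y}) yields
\begin{equation}\label{ineq}
Y''<-\widetilde\ell*Y_B\qquad\hbox{on }(B,B').
\end{equation}
Fix $y>0$, and let $(s_1,s_2)$ be a component of
$\{t\in(B,B'):-Y'(t)>y\}$. Then $Y'(s_1)=Y'(s_2)$. Integrating (\ref{ineq}) over
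$(s_1,s_2)$ shows that, for some $r\ge0$,
$$
W(s_2-r)<W(s_1-r),\qquad\hbox{where }W(t)=\int_{-\infty}^tY_B .
$$
Now $W$ is nondecreasing on $(-\infty,C']$ and decreasing on $[C',B']$. Hence
$s_2-r>C'$. If $s_1\le C'$, we obtain
$$W(s_2)\le W(s_2-r)<W(s_1-r)\le W(s_1).$$
If $s_1>C'$, then $W(s_2)\le W(s_1)$ directly. In both cases
$\int_{s_1}^{s_2}Y\le0$. Summing over the components and integrating over $y$,
we find
$$
\frac{Y(B)^2-Y(B')^2}{2}=\int_B^{B'}Y\,(-Y')\,dt
=\int_0^\infty dy\int_{(B,B')\cap\{-Y'>y\}}Y\,dt\le0 .
$$
This proves (\ref{amp}).

\medskip\noindent{\it Step 4. Zeros in time.}
Step 2 applies with $C=0$, because $Y$ increases from $Y(-\infty)=0$ up to its
first critical point. We then alternate Steps 3 and 2, reversing the signs in
each round. By (\ref{amp}), each new extremum is a record for $|Y|$, as Step 2
requires. By (\ref{gap}), each round lasts longer than $\tau$. If $Y'$ has no
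further zero at some stage, then neither has $Y$. Consequently, all zeros
$C_1(w)<C_2(w)<\dots$ of $G(\cdot,-w)$ are simple. At $C_n$, both $G'$ and the
state have sign $(-1)^n$.

Switch off the input at $C_n$. By (P) and (\ref{Y}), the output then keeps the
sign $(-1)^n$ forever. In other words,
\begin{equation}\label{free}
(-1)^n\int_0^\infty f(r+t)\,I(C_n-t)\,dt>0\qquad(r>0).
\end{equation}

\noindent{\it Step 5. Zeros in $z$.}
Let $d\tau<T\le(d+1)\tau$, so that $G(T,\cdot)$ has degree $d$. Set
$C_n(w)=\infty$ if there is no $n$-th zero. The zeros are simple, $G(0,z)=1$,
and $G$ and $\partial_tG$ are jointly continuous. Hence each $C_n$ is a
continuous map into $(0,\infty]$.

For small $w$ one has $C_1(w)>T$, since $G(t,0)=\overline F(t)>0$. Now choose
points $y_n\in(n\tau,(n+1)\tau)\cap(0,T)$ for $0\le n\le d$. By (\ref{G}),
$G(y_n,-w)$ has sign $(-1)^n$ for large $w$, so there are then at least $d$ zeros
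in $(0,T)$. Thus the numbers
$$w_n=\min\{w>0:C_n(w)=T\}\qquad(1\le n\le d)$$
exist. They increase strictly with $n$, because $C_n(w_{n+1})<T$. The points
$-w_1,\dots,-w_d$ are therefore all the zeros of $G(T,\cdot)$.

For an age distribution $\pi\ne\delta_0$, conditioning on the first spike gives
$$
H(z):=Ez^{N(T)}=\int\frac{\pi(dr)}{\overline F(r)}
\int_0^\infty f(r+t)\,I(T-t)\,dt\qquad(z=-w).
$$
This polynomial has degree at most $d+1$, and $H(0)>0$. At $z=-w_n$ the age
$r=0$ contributes nothing, so (\ref{free}) gives $(-1)^nH(-w_n)>0$. Thus $H$ has
at least $d$ real zeros, and hence only real zeros. They are negative because
the coefficients of $H$ are nonnegative.

\medskip\noindent{\it Step 6. The general case.}
Increase $\tau$ and $\eta$ slightly, truncate the product, and replace $c_2,c_3$
by large numbers if they are infinite. Replace the integral in (\ref{Phi}) by
finite sums with nodes in $[c_2,\infty)$. In this way $\Phi$ is a pointwise limit
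on $[0,\infty)$ of functions already treated. The interval laws converge weakly
to $F$, which is continuous and has $\overline F>0$. Hence the probabilities
$P\{N(T)=n\}$ converge for each age, and then for each age distribution. By (L1),
$Ez^{N(T)}\in\mathcal L$.

If $\tau>0$, this function is a polynomial. If $c_2<\infty$, it has order at
most $1/2$, since
$$P\{N(T)>n\}\le F_n(T)\le(c_1c_2T^2)^n/(2n)!\,.$$
In either case the exponential factor is absent, and (\ref{bern}) holds with
$p_n=1/(1+w_n)$.
\end{proof}

The counter (\ref{counter}) with $\tau>0$ is the case $\Psi=1$, $c_1=\lambda$,
$c_2=\infty$, with age $\tau$. Note that (\ref{cond}) is preserved when a
constant dead time or further exponential stages are added.

\begin{remark}
Under the assumptions of Theorem \ref{main}, write $\Pi_n=P\{N(T)=n\}$. Let
$N(T)$ have mean $M$ and variance $V>0$, and let $Z$ be standard normal. Then
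$V<M$, $n\Pi_n^2\ge(n+1)\Pi_{n-1}\Pi_{n+1}$ for $n\ge1$, and
$$
\sup_y\bigl|P\{N(T)\le M+y\sqrt V\}-P\{Z\le y\}\bigr|\le V^{-1/2},
$$
$$
P\{|N(T)-M|\ge y\}\le2\exp\Bigl\{-\frac{y^2}{2V+2y/3}\Bigr\}\qquad(y>0).
$$
\end{remark}
\begin{proof}
One has $M-V=\sum p_n^2$. The other statements are the inequalities of Newton,
Berry-Esseen and Bernstein, applied to (\ref{bern}).
\end{proof}

\begin{theorem}\label{gamma}
Let each interval be the sum of a gamma variable, of shape $q$ and unit rate,
and an independent dead time $D\ge0$.
\begin{description}
\item{\it (a)} If $q\ge2$ and $D$ is constant, then $N(T)$ is a Bernoulli sum
for every $T$ and every age distribution.
\item{\it (b)} If $0<q<2$, $q\ne1$, and $Ee^{cD}<\infty$ for some $c>1$, then at
age zero $N(T)$ fails to be a Bernoulli sum for all large $T$.
\end{description}
\end{theorem}
\begin{proof}
{\it Case (a)}\quad Take $\lfloor q\rfloor$ stages of rate $1$ and
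$\Psi(s)=(1+s)^p$, where $p=q-\lfloor q\rfloor$. This $\Psi$ has the form
(\ref{Phi}), with $m(db)=\pi^{-1}\sin(\pi p)(b-1)^pb^{-1}db$ on $(1,\infty)$.
Hence (\ref{cond}) holds.

\noindent{\it Case (b)}\quad Put $A=Ee^D$. By dominated convergence,
$$1-F_n(T)\sim A^ne^{-T}T^{nq-1}/\Gamma(nq)\qquad(T\to\infty).$$
Thus $\Pi_n\sim1-F_{n+1}(T)$, and $G(T,z/(AT^q))/\Pi_0$ converges
coefficientwise to $\Gamma(q)E_{q,q}(z)$, where
$E_{q,q}(z)=\sum_{n\ge0}z^n/\Gamma(nq+q)$. For $0<q<2$, $q\ne1$, the classical
expansion of this function \cite{PS} gives
$E_{q,q}(-w)\sim-w^{-2}/\Gamma(-q)$. By (L1) and (L2), $G(T,\cdot)$ cannot
belong to $\mathcal L$ along any sequence $T\to\infty$.
\end{proof}

In case (a) with $D=0$, the coefficients of $G(T,z/T^q)$ tend to
$1/\Gamma(nq+1)$ as $T\to0$. This gives Wiman's theorem. Case (b) applies to
$\Phi(s)=(1+s)^{3/2}(1+s/c_2)$ for every $c_2>1$, and there $m$ is carried by
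$[1,\infty)$. So $c_2$ cannot be replaced in (\ref{cond}) by $c_1$, nor by any
fixed fraction of $c_2$.

\medskip
We now turn to the model of \cite{BEGV}. The membrane potential is a regular
diffusion with drift $A_1$, infinitesimal variance $A_2$ and lower boundary
$r_1$. Its scale and speed densities
$$h(y)=\exp\Bigl\{-2\int^y\frac{A_1}{A_2}\Bigr\},\qquad k=\frac2{A_2h}$$
are assumed positive and continuous on $(r_1,S]$. Its generator is
$L\varphi=(\varphi^+)'/k$, where $\varphi^+=\varphi'/h$. As in \cite{BEGV}, $r_1$
is reflecting, entrance, or natural and nonattracting, and
$\int_{r_1}^Sk<\infty$.

A spike occurs when the process, started at the reset value $x\in(r_1,S)$,
reaches the threshold $S$. The threshold is elastic, with reflecting probability
$p_R\in[0,1)$. Its boundary condition is
\begin{equation}\label{el}
\varphi(S)+\gamma\varphi^+(S)=0,\qquad\gamma=p_R/(1-p_R).
\end{equation}
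Refractoriness lasts until absorption. Before the reset we also allow an
independent {\it additional dead time}, made of a constant $\tau\ge0$ and
finitely many exponential stages of rates $\rho_i$. The model of \cite{BEGV} has
no additional dead time.

Let $\kappa$ be the bottom of the spectrum of $-L$ on $(r_1,x)$, with absorption
at $x$. Let $a_1<a_2<\dots$ be the eigenvalues of $-L$ on $(x,S)$, with
absorption at $x$ and condition (\ref{el}). They are the min-max values of
\begin{equation}\label{ray}
\Bigl\{\int_x^S\frac{\varphi'^2}{h}+\frac{\varphi(S)^2}{\gamma}\Bigr\}
\Big/\int_x^S\varphi^2k,\qquad\varphi(x)=0,
\end{equation}
where $\gamma=0$ means $\varphi(S)=0$. Thus the $a_j$ are nonincreasing in $p_R$,
while $\kappa$ does not depend on it.

\begin{theorem}\label{diff}
If
\begin{equation}\label{crit}
a_2\le\kappa,
\end{equation}
then the spike count is a Bernoulli sum for every window and every age
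distribution, with or without an additional dead time. More generally, the
conclusion holds whenever at least two of the numbers
$a_1,a_2,\rho_1,\rho_2,\dots$ do not exceed $\kappa$.
\end{theorem}
\begin{proof}
We first derive the elastic form of Yamazato's factorization \cite{Yam}. For
$s>0$, let $\phi$ be a positive increasing solution of $L\phi=s\phi$ with
$\phi^+(r_1+)=0$. The time from reset to absorption has Laplace transform
$1/\Phi_e$, where $\Phi_e=[\phi(S)+\gamma\phi^+(S)]/\phi(x)$; see
\cite[Ch.~II]{BS}. Let $\theta_s$ solve the same equation with
$\theta_s(S)=\gamma$ and $\theta_s^+(S)=-1$. Since the Wronskian is constant,
\begin{equation}\label{wr}
\Phi_e(s)=\theta_s(x)\,[\psi_-(s)+\psi_+(s)],\qquad
\psi_-=\frac{\phi^+(x)}{\phi(x)},\quad
\psi_+=-\frac{\theta_s^+(x)}{\theta_s(x)} .
\end{equation}
The function $s\mapsto\theta_s(x)$ is entire of order $1/2$, with simple zeros
$-a_j$. Hence it equals $\theta_0(x)\prod(1+s/a_j)$.

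On either interval, let $R_s=(s-L)^{-1}$ with the boundary conditions above, and
take scalar products in $L^2(k)$. Below $x$ one has $\phi/\phi(x)=1-sR_s1$. If
$\mu_-$ is the spectral measure of the function $1$, it follows that
\begin{equation}\label{minus}
\psi_-(s)=s\langle1-sR_s1,1\rangle
=\int_{[\kappa,\infty)}\frac s{s+b}\,b\,\mu_-(db).
\end{equation}
Above $x$, the function $e_s=\theta_s/\theta_s(x)$ equals $e_0-sR_se_0$. If
$\varphi_j$ are the normalized eigenfunctions, Green's formula gives
$$
\psi_+(s)-\psi_+(0)=s\langle e_s,e_0\rangle
=\sum_j\frac s{s+a_j}\,a_j\langle e_0,\varphi_j\rangle^2 .
$$
Also $\theta_0(x)\psi_+(0)=1$. Therefore $\Phi_e=\Psi\prod(1+s/a_j)$, where
$\Psi$ is as in (\ref{Phi}), $\eta=0$, and $m$ is carried by
$\{a_1,a_2,\dots\}\cup[\kappa,\infty)$. Since $e_0$ and $\varphi_1$ have constant
sign, $m$ has an atom at $a_1$. The additional dead time multiplies $\Phi_e$ by
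$e^{\tau s}\prod(1+s/\rho_i)$.

\noindent{\it Case $\kappa<a_1$}\quad Here $m$ is carried by $[\kappa,\infty)$,
and two of the $\rho_i$ are at most $\kappa$. Theorem \ref{main} applies.

\noindent{\it Case $\kappa\ge a_1$}\quad We remove the atom at $a_1$. Since
$\Psi(0)=1$ and $\Psi(s)\to-\infty$ as $s\downarrow-a_1$, one has
$\Psi(-\lambda_1)=0$ for some $\lambda_1\in(0,a_1)$. Subtracting this value gives
$$
\Psi(s)=(s+\lambda_1)\int\frac{b\,m(db)}{(b-\lambda_1)(s+b)} .
$$
Now use $(s+a_1)/(s+b)=a_1/b+(1-a_1/b)\,s/(s+b)$. We obtain
$(1+s/a_1)\Psi=(1+s/\lambda_1)\widetilde\Psi$, where $\widetilde\Psi$ is as in
(\ref{Phi}) with the measure
$$
\widetilde m(db)=\frac{\lambda_1(b-a_1)}{a_1(b-\lambda_1)}\,m(db).
$$
This measure is carried by $[\min(a_2,\kappa),\infty)$. By assumption, at least
two of the rates $\lambda_1,a_2,\rho_1,\dots$ are at most $\min(a_2,\kappa)$.
Theorem \ref{main} applies again.
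\end{proof}

\begin{remark}
An additional dead time that makes all counts Bernoulli sums exists if and only
if the first passage time from $x$ to $S$ has a finite exponential moment. In
that case $\kappa>0$, and two exponential stages of rate $\kappa$ suffice.
\end{remark}
\begin{proof}
At age zero, (\ref{bern}) gives $\overline F(T)\le e^{-EN(T)}$. The intervals
have finite mean, so $EN(T)$ grows linearly, and the exponential moment is
necessary.

Conversely, suppose that it exists. By (\ref{wr}) with $\gamma=0$, $\psi_-$ is
holomorphic at $0$. By (\ref{minus}) and Stieltjes inversion, $\mu_-$ vanishes
on some interval $(0,\epsilon)$. It has no atom at $0$, since passage to $x$
from below is certain. For bounded $g$ on $(r_1,x)$, positivity of the semigroup
now gives
$$\langle e^{tL}g,g\rangle\le\|g\|_\infty^2\langle e^{tL}1,1\rangle
=O(e^{-\epsilon t}).$$
Such functions are dense, so $\kappa\ge\epsilon$. Theorem \ref{diff} completes
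the proof.
\end{proof}

The next example shows that elasticity alone can produce the Bernoulli property.
It also shows that $a_2$ cannot be replaced by $a_1$ in (\ref{crit}).

\begin{remark}
There is a diffusion with smooth coefficients and no additional dead time that
has both of the following properties. For $p_R\ge1/2$, all counts are Bernoulli
sums. For $p_R=0$ one has $a_1<\kappa$, but $N(1)$ at age zero is not a
Bernoulli sum.
\end{remark}
\begin{proof}
Take $h=1$, reflection at $r_1=-2$, $x=0$ and $S=2$. Let smooth positive speed
densities $k_n$ converge weakly on $[-2,2]$ to
$\delta_{-1}+4\delta_1+4\delta_2$. If $\varphi(0)=0$, then
$\varphi(y)^2\le|y|\int_{-2}^0\varphi'^2$ for $y<0$. Hence
$$\kappa\ge1\Big/\int_{-2}^0|y|\,k_n(y)\,dy\longrightarrow1 .$$
In (\ref{ray}), use functions that are linear on $[0,1]$ and on $[1,2]$. This
gives $\limsup a_2\le3/4$ for $\gamma=1$, and $\limsup a_1\le1/2$ for
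$\gamma=0$. So for large $n$, (\ref{crit}) holds for all $p_R\ge1/2$, and
$a_1<\kappa$ for $p_R=0$.

Now let $\gamma=0$. The solutions of
$\phi(y)=1+s\int_{-2}^y(y-t)\phi(t)k_n(t)\,dt$ are uniformly bounded and
equicontinuous. They converge to the solution for the limiting measure, so that
$\Phi_e(s)\to(1+7s+8s^2)/(1+s)$. The limiting interval law is continuous, and
hence the count probabilities converge. The limiting $G(\cdot,-w)$ has Laplace
transform
$$
\frac{\Phi_e-1}{s(\Phi_e+w)}=\frac{6+8s}{8s^2+(7+w)s+1+w}.
$$
As $w\to\infty$, one pole tends to $-1$ and the other is asymptotic to $-w/8$.
Their residues give $G(1,-w)\sim-2/(ew)$. By (L1) and (L2), $N(1)$ is not a
Bernoulli sum when $n$ is large.
\end{proof}

\section{Application to three neuronal models}

We now evaluate condition (\ref{crit}) for the models of \cite{BEGV}, whose
lower boundary is $r_1=\nu$. The following test is convenient.
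\begin{description}
\item{\it (Z)} Suppose that $\lambda\le\kappa$, and that a nonzero solution of
$Lv=-\lambda v$ has three zeros in $[x,S]$. Then (\ref{crit}) holds for every
$p_R$.
\end{description}
Indeed, using two adjacent nodal pieces of $v$ in (\ref{ray}) gives
$a_2\le\lambda$.

\subsection{Wiener model}
Here $A_1=\mu$ and $A_2=\sigma^2$, with reflection at $\nu$. Put
$c=\mu/\sigma^2$ and $h(y)=e^{-2cy}$, and assume that $c(x-\nu)>-1$. Let
$\omega\in(0,\pi/(x-\nu))$ be the root of $\omega\cot[\omega(x-\nu)]=-c$. The
function $v(y)=e^{-cy}\sin\omega(y-x)$ is the principal eigenfunction below $x$,
so $\kappa=\sigma^2(c^2+\omega^2)/2$.

By Sturm's oscillation theorem, (\ref{crit}) holds in exactly two cases. Either
$v$ has at least two zeros in $(x,S]$, or it has one and
$v(S)<0\le v(S)+\gamma v^+(S)$. With $\gamma_S=\gamma e^{2cS}$, the two cases
combine into
\begin{equation}\label{wiener}
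\omega(S-x)+\arg\bigl(1-c\gamma_S+i\omega\gamma_S\bigr)\ge2\pi,
\end{equation}
where the argument lies in $[0,\pi)$. For example, let $\mu=0$, $\nu=-80$ and
$S=-50$. Then (\ref{wiener}) holds for every $p_R$ if $x\le-74$. If
$-74<x<-72.5$, it holds once $p_R$ is large enough.

\subsection{Ornstein-Uhlenbeck model}
Here $A_1(y)=-(y-\varrho)/\vartheta$ and $A_2=\sigma^2$, with reflection at
$\nu$ or with $\nu=-\infty$. The Hermite polynomial
$v(y)=(-1)^nH_n\bigl((y-\varrho)/(\sigma\sqrt\vartheta)\bigr)$ solves
$Lv=-(n/\vartheta)v$. It is positive and decreasing below its smallest zero.

If that zero is at least $x$, then $\kappa\ge n/\vartheta$. For $\nu=-\infty$
this is domain monotonicity. For finite $\nu$, let $\varphi>0$ be the principal
eigenfunction on $(\nu,x)$. Green's formula gives
$$
(\kappa-n/\vartheta)\int_\nu^xv\varphi k
=-v(x)\varphi^+(x)-\varphi(\nu)v^+(\nu)\ge0 .
$$
By (Z), all counts are Bernoulli sums if, for some $n\ge3$, the three smallest
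zeros of $v$ lie in $[x,S]$. For $n=3$ this reads
$$
\min(\varrho-x,\;S-\varrho)\ge\sigma\sqrt{3\vartheta/2}.
$$

More generally, let $x<\varrho$, fix $y\in(x,\min(\varrho,S))$, and take
$n=\lfloor(\varrho-y)^2/(2\sigma^2\vartheta)\rfloor$. The three smallest zeros
of $H_n$ are asymptotic to $-\sqrt{2n}$ \cite{Szego}, so those of $v$ tend to $y$
as $\sigma\to0$. Hence, for any reset below $\varrho$ and any threshold,
sufficiently weak noise makes all counts Bernoulli sums. This holds
simultaneously for all $p_R$ and all additional dead times.

\subsection{Feller model}
Here $A_1(y)=-(y-\varrho)/\vartheta$ and $A_2(y)=2\xi(y-\nu)$, and $\nu$ is an
entrance or reflecting boundary. Put $\zeta=(y-\nu)/(\vartheta\xi)$ and
$A=(\varrho-\nu)/(\vartheta\xi)$. The Laguerre polynomial $L_n^{(A-1)}(\zeta)$
solves $Lv=-(n/\vartheta)v$ and satisfies the boundary condition at $\nu$. By
domain monotonicity and (Z), it is again enough that its three smallest zeros
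correspond to points of $[x,S]$.

Take the values $\vartheta=5$, $\varrho=-70$, $\nu=-80$, $S=-50$ and $\xi=0.5$
from \cite{BEGV}. The cubic is proportional to
$\zeta^3-18\zeta^2+90\zeta-120$, whose values at $2,3,6,12$ are $-4,15,-12,96$.
Its zeros therefore correspond to points of $(-75,-50)$. So all counts are
Bernoulli sums for every reset $x\in(-80,-75]$ and every $p_R$.

For the reset $x=\varrho$ used in the tables of \cite{BEGV}, the eigenfunction
$\varrho-y$ gives $\kappa=1/\vartheta$. Two exponential dead time stages, each
of mean at least $\vartheta$, then suffice for all $\xi$, $S$ and $p_R$.

\medskip
Condition (\ref{crit}) is sufficient, and we do not claim that it is necessary.
We have not classified the diffusions with $\kappa<a_2$, nor determined for
which of them a long constant dead time can take the place of the exponential
stages.

\end{document}
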